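\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lmm}[thm]{Lemma}
\newtheorem{prp}[thm]{Proposition}
\newtheorem{crl}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{exm}[thm]{Example}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Qp}{\mathbb{Q}_p}
\newcommand{\Zp}{\mathbb{Z}_p}
\newcommand{\eps}{\varepsilon}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\LR}{\mathrm{LR}}
\newcommand{\opt}{\mathrm{opt}}

\title{Forcing Method of Almost Linear Size and Near-optimal Inapproximability of $p$-adic Linear Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\begin{abstract}
G.\ D.\ Baker for $p=2$, and T.\ Mihara for each prime $p$, proved that $p$-adic linear regression is NP-hard. We give a deterministic forcing method which turns a 3-CNF formula with $n$ clauses into a regression with any prescribed gap $\gamma$ and only $n\gamma\,2^{O((\log\log n\gamma)^2)}$ samples, each involving at most three coefficients. Hence regression with $N$ samples has no polynomial-time approximation within $N/2^{c(\log\log N)^2}$, for an absolute constant $c$, unless 3SAT is solvable in time $2^{n^{o(1)}}$. Under the satisfiability hypothesis, the optimal time for the factor $N^{1-\delta}$ is $2^{N^{\delta\pm o(1)}}$. We also determine exactly which finite sets of residual forms give an NP-hard regression.
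\end{abstract}

\tableofcontents

\section{Introduction}

Fix a prime number $p$. In $p$-adic linear regression, one fits a linear function to $N$ samples so as to minimise the sum of the $p$-adic absolute values of the residuals. G.\ D.\ Baker, S.\ McCallum, and D.\ Pattinson studied the geometry of optimal solutions in \cite{BMP25}. A.\ F.\ T.\ Martins gave polynomial-time algorithms for the maximum of the residuals in \cite{Mar25}, and a minimiser of the maximum approximates the sum within the factor $N$.

Baker proved the NP-hardness of the case $p=2$ in \cite{Bak26-1}, by forcing the coefficients to encode a cut of a graph. T.\ Mihara extended the method to each prime and to two $p$-adic neural networks in \cite{Mih26}, and Baker treated signed weights in \cite{Bak26-2}. These theorems concern exact optimisation.

More is known when non-zero residuals are merely counted. For the binary nearest codeword problem of length $N$, a report of OpenAI gave NP-hardness within $N^{1/200}$, and Song improved the factor to $N^{1-\delta}$ for each fixed $\delta>0$. See the account by S.\ Gao in \cite{Gao26}, where the length of Song's reduction is lowered to $n^{4/\delta^2+O(1/\delta)}$ for a formula of size $n$. I.\ M.\ Hair and A.\ Sahai obtained the factor $N^{1-\delta}$ for the minimum distance problem over every field in \cite{HS26}. In the other direction, N.\ Alon, R.\ Panigrahy, and S.\ Yekhanin approximated the nearest codeword within $O(N/\log N)$ in \cite{APY09}.

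The main result of this paper, Theorem \ref{main}, goes beyond a fixed exponent. For every $\gamma$, it reduces 3SAT with $n$ clauses to $p$-adic linear regression with gap $\gamma$ and
\[
N\le n\gamma\,2^{O((\log\log n\gamma)^2)}.
\]
The bound is almost linear in $n$ and $\gamma$ simultaneously. A large $\gamma$ gives hardness within $N/2^{O((\log\log N)^2)}$. A polynomial $\gamma$ gives the factor $N^{1-\delta}$ with length $n^{1/\delta+o(1)}$, and the resulting lower bound on time matches an elementary algorithm. The underlying Theorem \ref{forcing} holds over every abelian group, so the same bounds apply to the nearest codeword problem over every field. We do not know whether the overhead can be made polylogarithmic. Finally, Theorem \ref{dichotomy} classifies the complexity for every finite set of allowed residual forms.

Our method uses tables of signed weights with consistent marginals, which go back to I.\ Dinur, G.\ Kindler, R.\ Raz, and S.\ Safra \cite{DKRS03}. The closest earlier argument is that of \cite{HS26}, where such tables lie on points, lines, and planes, and one follows a label through restrictions which rarely collide. We prove a gluing theorem which reconstructs the entire signed table, and which can therefore be applied recursively. One recursion, patterned on the short proofs of \cite{BS08} and \cite{Mei16}, controls the dependence on $n$. A second one shrinks each table almost to the size of the supports which it has to exclude, and controls the dependence on $\gamma$. The PCP theorem is not used.

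The paper is arranged as follows. Notation is fixed in \S\ref{Convention}. In \S\ref{Optimisation}, we recall the problems and give the algorithm. In \S\ref{Gluing}, we prove the gluing theorem. In \S\ref{Forcing}, we carry out the two recursions. In \S\ref{Hardness}, we deduce the lower bounds and the classification.

\section{Convention}
\label{Convention}

We write $\#X$ for the cardinality of $X$. Logarithms have base $2$, and algorithms are deterministic. We normalise the absolute value of $\Qp$ by $|p|=p^{-1}$. The data of a computational problem are rational numbers written in binary.

Let $R$ be an abelian group and $X$ a finite set. We write $R[X]$ for the group of maps $\mu\colon X\to R$, which we call {\it vectors}. The {\it mass} of $\mu$ is $\sum_x\mu(x)$, and $\|\mu\|$ is the cardinality of its support. For a partial map $f\colon X\to Y$, we define $f_*\mu\in R[Y]$ by $f_*\mu(y)=\sum_{f(x)=y}\mu(x)$. This operation is additive, respects composition, and does not increase $\|\cdot\|$. It preserves mass when $f$ is total.

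\section{$p$-adic Optimisation}
\label{Optimisation}

We recall the problems of \cite{Mih26}. We write $\opt(\ell)$ for the minimum of a loss function $\ell$, and call the number of its arguments its {\it dimension}. An {\it approximation within $\gamma$} is a $\vec c$ with $\ell(\vec c)\le\gamma\,\opt(\ell)$.

\begin{exm}[$p$-adic linear regression]
For samples $(\vec x_i,y_i)\in\Qp^D\times\Qp$ with $0\le i<N$, the loss is
\[
\ell^{\LR}(\vec c)=\sum_{i=0}^{N-1}|y_i-\vec c\cdot\vec x_i|\qquad(\vec c\in\Qp^D).
\]
\end{exm}

\begin{exm}[neural networks]
The {\it $2$-adic dynamic neural network} with precision $1$ and one output has samples in $\{0,1\}^D\times\{0,1\}$. Its loss at $(\vec c,b)\in\Z_2^D\times\Z_2$ is the number of $i$ with $y_i\not\equiv\vec c\cdot\vec x_i-b\pmod 2$. The {\it $p$-adic smooth neural network} is linear regression on features which are characteristic functions of given clopen sets. By placing the samples in disjoint balls, one realises in this way every regression whose inputs have entries in $\{0,1\}$.
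\end{exm}

We will compare our lower bounds with the following.

\begin{prp}
\label{algorithm}
For every integer $g\ge1$, $p$-adic linear regression can be approximated within $4g$ in time $4^{\lceil N/g\rceil}$ times a polynomial in the input length.
\end{prp}

\begin{proof}
Put $r_i=y_i-\vec c\cdot\vec x_i$. A rational minimiser of $\max_i|r_i|$ can be found in polynomial time. Indeed, unimodular matrices preserve the maximum norm, so that clearing denominators and computing the Smith normal form \cite{KB79} makes the problem diagonal. By scaling samples by powers of $p$, we can therefore solve any solvable system $|r_i|\le\beta_i$ with positive rational $\beta_i$.

The least value $\beta_0$ of $\max_i|r_i|$ satisfies $\beta_0\le\opt\le N\beta_0$, and we may assume $\beta_0>0$. Trying $O(\log 2N)$ values, we may assume that we know a $\beta$ with $\opt\le\beta\le2\,\opt$. Divide the samples into $t=\lceil N/g\rceil$ groups of size at most $g$. For each of the at most $4^t$ sequences of positive integers $k_1,\dots,k_t$ with sum at most $2t$, try to solve the system requiring $|r_i|\le k_j\beta/t$ on the $j$-th group for all $j$. An optimal $\vec c$ satisfies one of these systems, and every solution has loss at most $2g\beta\le4g\,\opt$. We return the best solution found.
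\end{proof}

\section{Gluing Method}
\label{Gluing}

Put $\eps=10^{-4}$, and fix an integer $m\ge16$. A map $\phi$ {\it isolates} $x$ in a set $S\ni x$ if $\phi(x')\ne\phi(x)$ for all $x'\in S\setminus\{x\}$.

\begin{dfn}
A finite family $(\phi_\sigma)_\sigma$ of maps on $X$ is {\it $(K,\eta)$-lossless} if, for every $S\subset X$ with $\#S\le K$, the number of elements which $\phi_\sigma$ does not isolate in $S$ is at most $\eta\,\#S$ on average over $\sigma$. It is {\it lossless} if it is $(2^m,\eps)$-lossless.
\end{dfn}

If $0<\#S\le K$, then some element of $S$ is isolated for a proportion at least $1-\eta$ of the $\sigma$. In particular,
\begin{equation}
\label{detect}
0<\|\mu\|\le K\quad\Longrightarrow\quad(\phi_\sigma)_*\mu\ne0\text{ for a proportion at least }1-\eta\text{ of the }\sigma.
\end{equation}
Composing two $(K,\eta)$-lossless families with independent indices gives a $(K,2\eta)$-lossless family.

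Let $a,b\ge1$, let $q,h\ge2$ be powers of $2$, and let $F_0\in\F_q[T]$ be irreducible of degree $a$. Such an $F_0$ can be found in polynomial time \cite{Sho90}. For $\sigma\in\F_q$ and $f\in\F_q[T]$ of degree less than $a$, put
\[
\psi_\sigma(f)=\bigl((f^{h^j}\bmod F_0)(\sigma)\bigr)_{j=0}^{b-1}\in\F_q^b.
\]
This map is $\F_2$-linear, and its first entry is $f(\sigma)$. V.\ Guruswami, C.\ Umans, and S.\ Vadhan proved in \cite{GUV09} Theorem 3.3 that every set $S$ of at most $h^b$ such polynomials satisfies
\begin{equation}
\label{GUV}
\sum_{\sigma\in\F_q}\#\psi_\sigma(S)\ge\bigl(q-(a-1)(h-1)b\bigr)\#S.
\end{equation}
We need a version for tuples. A similar count appears in \cite{HS26} \S2.3.

\begin{lmm}
\label{tuples}
Suppose $2\le K\le h^b$ and $q\ge4ahb\eta^{-1}\log K$. For every $r$, the family obtained by applying $\psi_\sigma$ to each entry of an $r$-tuple is $(K,\eta)$-lossless.
\end{lmm}

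\begin{proof}
Put $\kappa=2ahb/q$. For a non-empty $S$ with $\#S\le K$, let $d(S)$ be the average of $\#S-\#\psi_\sigma(S)$. At most $2(\#S-\#\psi_\sigma(S))$ elements are not isolated, so it suffices to show $d(S)\le\kappa\,\#S\log\#S$. For $r=1$, (\ref{GUV}) gives the stronger bound $d(S)\le\kappa(\#S-1)$.

For $r>1$, write $S=\bigsqcup_f\{f\}\times S_f$ and $w_f=\#S_f>0$. Among the $f$ with a common value $\psi_\sigma(f)$, keep one with largest $w_f$ and discard the others. The discarded weight equals $\sum_{j\ge1}(\#A_j-\#\psi_\sigma(A_j))$, where $A_j=\{f\mid w_f\ge j\}$. Its average is at most $\kappa(\#S-\max_fw_f)$. Induction on $r$ yields
\[
d(S)\le\kappa\Bigl(\#S-\max_fw_f+\sum_fw_f\log w_f\Bigr)\le\kappa\,\#S\log\#S,
\]
because all the $w_f$ except a largest one are at most $\#S/2$.
\end{proof}

Let $\Sigma$ be a set of cardinality $q$. A {\it point} is an element of $\Sigma^3$. A {\it plane of direction $i$} is a set $\{s\in\Sigma^3\mid s_i=\sigma\}$ with $\sigma\in\Sigma$. Planes of different directions are said to {\it cross}.

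\begin{dfn}
A {\it cube} consists of finite sets $X_I$ for $I\subset\{1,2,3\}$ and of maps $\phi_P\colon X_I\to X_{I\cup\{i\}}$ for all planes $P$ of direction $i\notin I$, subject to the following conditions. Here $X_P$ stands for $X_{\{i\}}$.
\begin{itemize}
\item[(C1)] We have $\phi_P\phi_Q=\phi_Q\phi_P$ whenever $P$ and $Q$ cross.
\item[(C2)] For each $I$ and $i\notin I$, the maps of direction $i$ form a lossless family on $X_I$.
\item[(C3)] Suppose that $x_P\in X_P$ is given for more than half of the planes of each direction, and that $\phi_Qx_P=\phi_Px_Q$ for all crossing pairs of them. Then some $x\in X_\emptyset$ satisfies $\phi_Px=x_P$ for all of them.
\end{itemize}
\end{dfn}

For a point $s$, we write $\phi_s$ for the composite of the maps of the three planes through $s$. If $P$ is one of them, then $\phi_{P,s}\colon X_P\to X_{\{1,2,3\}}$ is the composite for the other two. Suppose that a vector $\mu_P\in R[X_P]$ is given for each plane. Crossing planes $P$ and $Q$ {\it agree} if $(\phi_Q)_*\mu_P=(\phi_P)_*\mu_Q$. A point $s$ is a {\it conflict} if the three vectors $(\phi_{P,s})_*\mu_P$ with $P\ni s$ are not all equal.

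\begin{thm}[gluing]
\label{gluing}
Suppose that $\|\mu_P\|\le K\le2^m/3$ for all $P$, and that there are at most $e\le\eps q^3/8$ conflicts. Then there is a $\mu\in R[X_\emptyset]$ with $\|\mu\|\le2K$ such that $(\phi_P)_*\mu=\mu_P$ for all but at most $8e/q^2$ planes of each direction.
\end{thm}

The proof needs one lemma, whose argument comes from the test of tensor codes by M.\ Viderman \cite{Vid15}.

\begin{lmm}
\label{agree}
Suppose $\|\mu_P\|\le2^m/2$ for all $P$. If each of two crossing planes contains fewer than $q^2/8$ conflicts, then they agree.
\end{lmm}

\begin{proof}
By (\ref{detect}), two crossing planes which disagree induce different vectors at $q/2$ or more of their common points. At each of these points, the third plane disagrees with one of the two. Hence one of the two disagrees with at least $q/4$ parallel planes, and contains at least $(q/4)(q/2)$ conflicts.
\end{proof}

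\begin{proof}[Proof of Theorem \ref{gluing}]
Let $\cP$ be the set of planes with fewer than $q^2/8$ conflicts. It omits at most $8e/q^2\le\eps q$ planes of each direction, and all its crossing pairs agree. Let $B$ be the set of points whose three planes lie in $\cP$. We claim the following.

\begin{quote}
Let $(\mu_P)_{P\in\cP}$ be any family, not identically zero, with $\|\mu_P\|\le2^m$ and in which all crossing pairs agree. Then there are $x\in X_\emptyset$ and $r\in R\setminus\{0\}$ such that $\mu_P(\phi_Px)=r$ for at least $3q/4$ planes $P\in\cP$ of each direction.
\end{quote}

Granting the claim, we proceed as in the decoding of expander codes \cite{SS96}. Subtract $r$ from $\mu_P(\phi_Px)$ for every $P\in\cP$. This preserves agreement and lowers $W=\sum_{P\in\cP}\|\mu_P\|$ by at least $3q/2$. Initially $W\le3qK$. Hence there are at most $2K$ steps, all supports remain of size at most $3K$, and the process ends with $W=0$. The subtracted terms add up to the required $\mu$.

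We prove the claim. An {\it atom} is an element of the support of some $\mu_P$, labelled by $P\in\cP$. It is {\it isolated at} $s\in P$ if $\phi_{P,s}$ isolates it in that support. A {\it triangle} at $s\in B$ consists of one atom from each plane through $s$, all isolated at $s$ and with the same image there. The three atoms have the same coefficient. An atom belongs to at most one triangle at $s$, and is {\it matched at} $s$ if it belongs to one.

Let $y$ and $y'$ be the atoms of a triangle at $s$ in the planes $P$ and $Q$. Then $\phi_Qy$ is in the support of $(\phi_Q)_*\mu_P=(\phi_P)_*\mu_Q$, so it is the image of an atom of $Q$. That atom is $y'$, since $y'$ is isolated at $s$. Thus $\phi_Qy=\phi_Py'$, and isolation further gives the following.
\begin{itemize}
\item[$(*)$] If two triangles share an atom and their points lie in a second common plane, then they share the atom of that plane too.
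\end{itemize}

Consider pairs of an atom and a point of $B$ in its plane. There are at least $(1-\eps)^2q^2W$ of them, and at most $2\eps q^2W$ are not isolated. If a pair is isolated, then each of the other two planes has an atom with the same image. If it is also unmatched, then one of those atoms is not isolated, and we charge the pair to it. A non-isolated pair is charged at most twice. So at most $6\eps q^2W$ pairs are unmatched, and there are at least $q^2W/4$ triangles.

Let $(y_1,y_2,y_3)$ be a triangle at $s$. Call $s'\in B$ {\it good} for it if each $y_i$ is matched at all points of $\prod_j\{s_j,s'_j\}$ in its plane. A triangle together with an $s'\in B$ which is not good can be specified by an unmatched pair, one of three positions of its point in this product, and the three remaining coordinates of $s$ and $s'$. There are at most $18\eps q^5W$ such choices. We can thus fix a triangle for which at most $72\eps q^3$ points of $B$ are not good. Then all but at most $75\eps q^3$ points of $\Sigma^3$ are good.

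For $P\in\cP$ of direction $i$, move $s$ into $P$ by changing its $i$-th coordinate. If a triangle at the new point contains one of the $y_j$ with $j\ne i$, then it contains both by $(*)$, and we define $x_P$ to be its atom in $P$. All the $x_P$ so defined have the same coefficient $r\ne0$.

Let $s'$ be good, with planes $P_1,P_2,P_3$. All three $x_{P_i}$ are defined. By $(*)$, the triangle at $(s'_1,s'_2,s_3)$ containing $y_3$ contains $x_{P_1}$ and $x_{P_2}$. Hence $\phi_{P_2}x_{P_1}=\phi_{P_1}x_{P_2}$, and likewise for the other pairs. In particular, $x_P$ is undefined for at most $75\eps q$ planes of each direction.

Apply Lemma \ref{agree} to the characteristic vectors of the $x_P$ in $\Z[X_P]$, taking $0$ when $x_P$ is undefined. No good point is a conflict. After discarding at most $600\eps q$ further planes of each direction, we therefore have $\phi_Qx_P=\phi_Px_Q$ for all crossing pairs. Since $675\eps<1/4$, (C3) proves the claim.
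\end{proof}

\section{Forcing Method}
\label{Forcing}

This section is devoted to the following theorem.

\begin{thm}
\label{forcing}
Given a 3-CNF formula with $n\ge2$ clauses and an integer $\gamma\ge2$, one can construct, in time polynomial in $n\gamma$, a matrix $A$ with entries in $\{0,\pm1\}$, a vector $\vec b$ with entries in $\{0,1\}$, and an integer $k\ge1$ with the following properties.
\begin{itemize}
\item[(1)] The numbers of rows, columns, and non-zero entries of $A$, as well as $k$, are at most $n\gamma\,2^{O((\log\log n\gamma)^2)}$.
\item[(2)] If the formula is satisfiable, then $A\vec c=\vec b$ has an integer solution with $k$ entries equal to $1$ and all others $0$.
\item[(3)] Otherwise, for every abelian group $R$ and $r\in R\setminus\{0\}$, every solution of $A\vec c=\vec b\,r$ over $R$ has more than $\gamma k$ non-zero entries.
\end{itemize}
\end{thm}

We introduce some terminology and three lemmas for its proof. Let $M\ge m$ be an integer larger than a suitable absolute constant. All implied constants are absolute.

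A {\it system} consists of finitely many {\it tables} $v$, each with a finite set $Y_v$, and finitely many {\it constraints} $(u,f,v)$, where $u\ne v$ and $f\colon Y_u\to Y_v$ is a partial map. Its {\it size} is the number of tables and constraints, and its {\it degree} is the largest number of constraints involving one table. A {\it point solution} is a family $y_v\in Y_v$ with $f(y_u)=y_v$ for all constraints. An {\it assignment} is a family $\mu_v\in R[Y_v]$. It is {\it $K$-sparse} if all $\|\mu_v\|\le K$, and it {\it violates} $(u,f,v)$ if $f_*\mu_u\ne\mu_v$.

\begin{dfn}
A system is {\it $(K,e)$-inconsistent} if, over every abelian group, every $K$-sparse assignment all of whose masses are non-zero violates at least $e$ constraints.
\end{dfn}

A {\it circuit} is a Boolean circuit of fan-in two with an accepting wire and a list of {\it outputs} $o_j$, each of which is a possibly empty list of at most $M^2$ wires. Its {\it size} counts inputs, gates, and outputs.

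\begin{lmm}
\label{arithmetise}
For a circuit of size $L\le2^M$, one can construct in time $(LM)^{O(1)}$ a description of a cube of $\F_2$-vector spaces, and of subsets $V_P\subset X_P$, with the following properties.
\begin{itemize}
\item[(1)] We have $q\le L^{1/3}M^{O(1)}$ and $\dim X_{\{1,2,3\}}\le M^{O(1)}$. For each $P$, membership in $V_P$ and all the maps $\phi_{P,s}$ are jointly computed by $L^{2/3}M^{O(1)}$ gates.
\item[(2)] If $\phi_Px\notin V_P$ for one plane, then this holds for at least half of the planes of its direction.
\item[(3)] Call $x\in X_\emptyset$ valid if $\phi_Px\in V_P$ for all $P$. There are a surjection $\iota$ from the valid elements onto the accepted inputs, distinct points $s(j)$, and linear maps $\pi_j$, such that $o_j(\iota x)=\pi_j\phi_{s(j)}x$ for all valid $x$.
\end{itemize}
\end{lmm}

\begin{proof}
Let $a$ be the least power of $2$ with $a\ge2$ and $a^3\ge L$, and put $H=\F_2^{\log a}$. Give each input, gate, and output its own cell $u\in H^3$. Every cell has $2^{\lceil2\log M\rceil}$ slots, in which it stores copies of the wires it involves. The copies are consistent exactly when the contents are invariant under a permutation of the slots which cycles the copies of each wire.

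By Bene\v s routing \cite{Ben65}, any permutation of $\F_2^t$ can be factored, in time polynomial in $2^t$, into $2t-1$ permutations each of which changes only one fixed coordinate. Apply this to the slots, and store in each slot its contents at all stages. Accepting computations are then described by arrays $x$ of $M^{O(1)}$ bits per cell, subject to $M^{O(1)}$ conditions of the form
\begin{equation}
\label{local}
F_u\bigl(x(u),x(u+\xi)\bigr)=0\quad\text{for all }u\in H^3.
\end{equation}
Here $\xi$ is a unit vector of $\F_2^{3\log a}$ independent of $u$, and $F_u$ is a known polynomial over $\F_2$ of degree at most $2$. These conditions express the gates, acceptance, each stage of the routing, and the equality of the first and last stages.

Let $q$ be the least power of $2$ with $q\ge8aM^2/\eps$, and embed $H$ in $\Sigma=\F_q$. Identify each function on $H$ with its interpolating polynomial of degree less than $a$. Assign to each condition (\ref{local}) one of the three axes which does not contain $\xi$. Along every line of $H^3$ parallel to that axis, interpolate all the variables and all the coefficients of $F_u$. Substitution gives a polynomial $\hat F(T)$ of degree less than $3a$. The condition holds on the line if and only if
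\begin{equation}
\label{identity}
\hat F(T)=\bigl(f_0(T)+T^af_1(T)\bigr)\prod_{\sigma\in H}(T-\sigma)
\end{equation}
for some $f_0,f_1\in\F_q[T]$ of degree less than $a$. Store the values of $f_0$ and $f_1$ on $H$ along the line, as further bits with respect to an $\F_2$-basis of $\F_q$.

The enlarged arrays form $X_\emptyset=\F_2^H\otimes\F_2^H\otimes\F_2^H\otimes U$ with $\dim U\le M^{O(1)}$, where tensor products are over $\F_2$. Define $X_I$ by replacing the factors indexed by $I$ with $\F_q^M$. For $P=\{s_i=\sigma\}$, let $\phi_P$ apply $\psi_\sigma$, with $h=2$ and $b=M$, to the $i$-th factor. Then (C1) is clear, and (C2) follows from Lemma \ref{tuples}.

For (C3), stack the given $x_P$ of direction $i$ into a tensor $y_i$, and the corresponding maps $\psi_\sigma$ into a map $\Psi_i$ on the $i$-th factor. By (C2), $\Psi_i$ is injective, so it has a linear left inverse $\Psi_i^-$. The hypothesis reads $\Psi_jy_i=\Psi_iy_j$. Put $x=\Psi_1^-y_1$. For $j\ne1$, we get $\Psi_jx=\Psi_1^-\Psi_1y_j=y_j$. Then $\Psi_2\Psi_1x=\Psi_1y_2=\Psi_2y_1$, whence $\Psi_1x=y_1$.

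Since $\psi_\sigma(f)$ contains $f(\sigma)$, both sides of each identity (\ref{identity}) along the $i$-th axis can be evaluated at $T=\sigma$ from an element of $X_P$. Let $V_P$ be the set where all these evaluations are equal. A false identity holds at fewer than $3a\le q/2$ values, which proves (2).

The valid arrays are those satisfying all the identities, and $\iota$ reads off the input. For $s\in H^3$, the entry $x(s)$ is a linear function of $\phi_sx$. So (3) holds with $s(j)$ the cell of $o_j$.

Fast interpolation, modular squaring, and multipoint evaluation (\cite{GG13} Chapters 8--10) compute $(\psi_\sigma(f))_{\sigma\in\F_q}$ with $qM^{O(1)}$ gates. Computing all $\phi_{P,s}$ takes $qM^{O(1)}$ such transforms, and $V_P$ is defined by $a^2M^{O(1)}$ equations of size $M^{O(1)}$. This proves (1).
\end{proof}

\begin{lmm}
\label{first}
For a circuit of size $L\le2^M$ with $n$ outputs, one can construct a system of size $L\,2^{O((\log M)^2)}$, in time polynomial in this bound, with the following properties.
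\begin{itemize}
\item[(1)] Each $Y_v$ is some $\F_2^{w_v}$. The numbers $w_v$, the degree, and the sizes of Boolean circuits for the partial maps are at most $M^{O(1)}$.
\item[(2)] If the circuit accepts some input, then the system has a point solution.
\item[(3)] Otherwise it is $(2^m/\rho,n/\rho)$-inconsistent for some $\rho$ with $3\le\rho\le M^{O(1)}$.
\end{itemize}
\end{lmm}

\begin{proof}
We recursively attach to a circuit $C$ a system $\cS_C$ with a distinguished table $v_j$ for each output. Let $c_0$ be a large constant. If $L\le M^{c_0}$, take one table for the whole input, and join it to each $v_j$ by the restriction of $o_j$ to the accepted inputs.

If $L>M^{c_0}$, apply Lemma \ref{arithmetise}. Lemma \ref{tuples} with $h=2$ and $b=M$ gives a lossless family $(\theta_\tau)_\tau$ on $X_{\{1,2,3\}}$ with $M^{O(1)}$ members, whose values have $O(M\log M)\le M^2$ bits. Let $C_P$ be a circuit which accepts $V_P$ and has the outputs $\theta_\tau\phi_{P,s}$ for all $\tau$ and $s\in P$. The system $\cS_C$ consists of the systems $\cS_{C_P}$, a table with set $X_{\{1,2,3\}}$ for each point $s$, and the tables $v_j$. For each $P\ni s$ and each $\tau$, we join the table $s$ by $\theta_\tau$ to the corresponding distinguished table of $\cS_{C_P}$. We also join $s(j)$ to $v_j$ by $\pi_j$.

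There are $L^{1/3}M^{O(1)}$ circuits $C_P$, each of size $L^{2/3}M^{O(1)}$. The latter is at most $L^{3/4}$ when $c_0$ is large. So the depth is $O(\log M)$, and the total size of the circuits grows by a factor $M^{O(1)}$ per level. This gives the size bound and (1). By induction, each accepted input gives a point solution whose value at $v_j$ is the $j$-th output. This gives (2).

Put $\kappa=8/\eps$. We prove the following by induction on $d$.
\begin{quote}
Suppose that the recursion for $C$ has depth at most $d$, and that $3\cdot2^dK\le2^m$. If a $K$-sparse assignment of $\cS_C$ violates $e$ constraints, then there is a vector $\mu$ supported on accepted inputs, with $\|\mu\|\le2^dK$, such that $(o_j)_*\mu=\mu_{v_j}$ for all but at most $\kappa^de$ indices $j$.
\end{quote}
If $L\le M^{c_0}$, restrict the vector of the input table to the accepted inputs. Otherwise, induction gives vectors $\mu_P$ supported on $V_P$ with $\|\mu_P\|\le2^{d-1}K$. Call $s$ {\it bad} if $(\phi_{P,s})_*\mu_P\ne\mu_s$ for some $P\ni s$. By (\ref{detect}), some $\theta_\tau$ detects this inequality. Hence either the output $(s,\tau)$ of $C_P$ is exceptional, or the constraint joining $s$ to it is violated. There are thus at most $e'=\kappa^{d-1}e$ bad points, and every conflict is bad.

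If $e'>\eps q^3/8$, take $\mu=0$, as there are at most $q^3\le\kappa^de$ outputs. Otherwise Theorem \ref{gluing} gives a $\tilde\mu$ with $\|\tilde\mu\|\le2^dK$ which induces $\mu_P$ on all but at most $8e'/q^2\le\eps q$ planes of each direction.

Fix a direction. Let $S$ be the set of $x$ in the support of $\tilde\mu$ such that $\phi_Px\notin V_P$ for some $P$ of this direction. If $S\ne\emptyset$, then some $x$ is isolated in $S$ by at least $(1-\eps)q$ of these planes. By Lemma \ref{arithmetise} (2), one of them also satisfies $\phi_Px\notin V_P$ and $(\phi_P)_*\tilde\mu=\mu_P$. The support outside $S$ is mapped into $V_P$, so $\mu_P(\phi_Px)=\tilde\mu(x)\ne0$, a contradiction. Therefore $\tilde\mu$ is supported on valid elements.

Put $\mu=\iota_*\tilde\mu$. We have $(o_j)_*\mu=\mu_{v_j}$ unless $s(j)$ is bad, or $s(j)$ lies in an exceptional plane of direction $1$, or the constraint to $v_j$ is violated. This excludes at most $e'+8e'+e\le\kappa^de$ indices, and the induction is complete.

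If no input is accepted, then $\mu=0$. When all masses are non-zero, all $n$ indices are then exceptional, so $e\ge n/\kappa^d$. This gives (3) with $\rho=3\kappa^d$.
\end{proof}

The tables obtained so far may have $2^{M^{O(1)}}$ elements. We next reduce this number to $2^mM^{O(1)}$. Put $G=\F_{2^m}$ and $t=10\lceil\log M\rceil$. A partial map of $G\times\F_2^w$ to itself is {\it elementary} if it reads two fixed bits of $\F_2^w$ and, depending only on them, either is undefined, or rewrites these two bits and adds a constant to the entry in $G$. A system is {\it elementary of width $w$} if all its sets are $G\times\F_2^w$ and all its maps are elementary.

The following operations preserve both $(K,e)$-inconsistency and the existence of a point solution.
\begin{itemize}
\item Multiplying all the sets by a common non-empty factor on which the maps act trivially.
\item Adding bits to the tables, and letting each map ignore the new bits of its source and set those of its target to zero.
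\item Replacing a constraint whose map is a composite by a chain of constraints through new tables.
\end{itemize}
For inconsistency, push an assignment forward along the projections in the first two cases, and forget the new tables in the third.

\begin{lmm}
\label{second}
Let $\cS$ be an elementary system of degree at most $\Delta\ge1$ and of width $w\ge1000t$. One can construct in time polynomial in $wM$ and the size of $\cS$ an elementary system $\cS'$ with the following properties.
\begin{itemize}
\item[(1)] Its width is at most $0.99w$, its size is at most $(wM)^{O(1)}$ times that of $\cS$, and its degree is at most $\Delta+w^{O(1)}$.
\item[(2)] If $\cS$ has a point solution, then so does $\cS'$.
\item[(3)] If $\cS$ is $(K,e)$-inconsistent with $K\le2^m/2$, then $\cS'$ is $(K/2,e/\Delta)$-inconsistent.
\end{itemize}
\end{lmm}

\begin{proof}
Let $a$ be the least multiple of $2t$ with $3a\ge w$. By the first operation, we may take the sets to be $X_\emptyset=G\times(\F_2^a)^3$. We begin with a lossless family on $G\times\F_2^a$ which shortens the second factor and only translates the first. As in the zig-zag construction of \cite{CRVW02}, a spectral step makes most fibres small, and a second map separates each small fibre.

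Identify the additive group of $G$ with $\F_2^m$. Following \cite{AGHP92}, put $g_0(u,v)=(\mathrm{Tr}(u^jv))_{j=0}^{m-1}$ for $u,v\in\F_{2^t}$. The mean of a non-trivial character of $g_0(u,v)$ is the proportion of roots of a non-zero polynomial of degree less than $m$, and so lies in $[0,2^{-0.9t}]$. Cut $x\in\F_2^a$ into pieces of $2t$ bits, and let $g(x)$ be the sum of $g_0$ over the pieces. Then every non-trivial character of $g(x)$ has mean in $[0,2^{-0.45a}]$. Fourier expansion and the Cauchy--Schwarz inequality give
\begin{equation}
\label{mixing}
\#\{(z,x)\mid z\in Z,\ z+\lambda g(x)\in Z'\}\le2^{a-m}\,\#Z\,\#Z'+2^{0.55a}\sqrt{\#Z\,\#Z'}
\end{equation}
for all $Z,Z'\subset G$ and $\lambda\in G\setminus\{0\}$.

Let $h_0$ be the least power of $2$ with $h_0\ge8a^3/\eps$. Use Lemma \ref{tuples} with the field of order $h_0^3$, with $h=h_0^2$, and with $b=\lceil0.6a/\log h\rceil$. It gives a $(2^{0.6a},\eps/2)$-lossless family of linear maps $\psi_\sigma\colon\F_2^a\to\F_2^{a'}$, where $a'\le0.9a+3\log h_0\le0.95a$. Here and below we use that $a$ is large, because $M$ is. Let $\lambda$ range over a fixed set of $4/\eps$ elements of $G$, and put
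\[
\chi_{\lambda,\sigma}(z,x)=\bigl(z+\lambda g(x),\psi_\sigma(x)\bigr).
\]

We check that this family is lossless. Let $\#S\le2^m$. Let $Z_\lambda$ be the set of values taken more than $2^{0.6a}$ times by $z+\lambda g(x)$ on $S$, and $S_\lambda\subset S$ its preimage. Since $\#Z_\lambda\le2^{-0.6a}\#S$, (\ref{mixing}) applied to $\lambda'-\lambda\ne0$ gives
\[
\#(S_\lambda\cap S_{\lambda'})\le(2^{-0.2a}+2^{-0.05a})\#S.
\]
By inclusion and exclusion, $\sum_\lambda\#S_\lambda\le2\,\#S$. So $\#S_\lambda$ has average at most $(\eps/2)\#S$. Every fibre outside $S_\lambda$ has at most $2^{0.6a}$ elements, and they have distinct $x$. On average, $\psi_\sigma$ fails to isolate a proportion at most $\eps/2$ of each such fibre. This proves losslessness.

Let $\Sigma$ be the set of pairs $(\lambda,\sigma)$, so that $q=w^{O(1)}$. For $P=\{s_i=(\lambda,\sigma)\}$, let $\phi_P$ apply $\chi_{\lambda,\sigma}$ to $z$ and the $i$-th block, leaving the other blocks unchanged. Translations commute, so (C1) holds. Splitting a set according to the unchanged blocks gives (C2).

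In the situation of (C3), two crossing planes have the same uncompressed block in the third direction. Hence, for each $i$, all the given planes of direction other than $i$ have a common $i$-th block $x_i$. Let $P=\{s_i=(\lambda,\sigma)\}$ be a given plane and $z_P$ the entry of $x_P$ in $G$. Comparison with crossing planes shows that the $i$-th block of $x_P$ is $\psi_\sigma(x_i)$, and that $z=z_P-\lambda g(x_i)$ is independent of $P$. Then $(z,x_1,x_2,x_3)$ is the required element, and we have a cube.

Replace each table $v$ by tables $(v,P)$ with sets $X_P$ and tables $(v,s)$ with set $X_{\{1,2,3\}}$. Join $(v,P)$ to $(v,s)$ by $\phi_{P,s}$ whenever $s\in P$, and call these the {\it inner constraints} of $v$. For each constraint $(u,f,v)$, choose a block $i$ containing neither of the two bits read by $f$. The rule defining $f$ also defines a partial map $f'$ on $X_{\{i\}}$, and $f'\phi_P=\phi_Pf$ for every $P$ of direction $i$. For these $P$, add the {\it copies} $((u,P),f',(v,P))$. A point solution of $\cS$ induces one of the new system.

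Consider a $(K/2)$-sparse assignment of the new system with non-zero masses, violating $e'$ constraints. If all inner constraints of $v$ hold, then there are no conflicts, and Theorem \ref{gluing} gives a $\mu_v$ with $\|\mu_v\|\le K$ which induces every $\mu_{(v,P)}$. Its mass is non-zero. For any other $v$, let $\mu_v$ be a vector with one-point support.

Suppose that the inner constraints of $u$ and $v$ and all copies of $(u,f,v)$ hold. Then $(\phi_P)_*(f_*\mu_u-\mu_v)=0$ for all $P$ of direction $i$. Since $2K\le2^m$, (\ref{detect}) gives $f_*\mu_u=\mu_v$. Thus at most $\Delta e'$ constraints of $\cS$ are violated, and $e'\ge e/\Delta$.

It remains to make the system elementary. Enlarge all tables to width
\[
w'=2a+a'+1\le2.95(w/3+2t)+1\le0.99w,
\]
which leaves a spare bit. To add $\lambda g(x)$ to $z$, run through the pieces of $x$ and their $2^{2t}=M^{O(1)}$ possible values. Compute in the spare bit whether the piece has that value, and if so add the appropriate constant. What remains of the map is linear on $\F_2^{w'}$. By Gaussian elimination, it is a product of $O(w^2)$ additions of one bit to another, swaps, and erasures. Hence every map is a composite of $(wM)^{O(1)}$ elementary maps, and replacing the constraints by chains gives $\cS'$.
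\end{proof}

\begin{proof}[Proof of Theorem \ref{forcing}]
Put $M=2\lceil\log n\gamma\rceil+M_0$ for a large constant $M_0$. We choose $m\in[16,M]$ below. Apply Lemma \ref{first} to a circuit of size $O(n)$ which checks the formula and has $n$ empty outputs. Multiply the tables by $G$, add enough bits to hold the wires of the circuits for the maps, and evaluate those circuits gate by gate. A gate takes two elementary steps: copy one argument, and combine the copy with the other. Testing the domain, moving the result, and clearing bits are also done by elementary steps. We obtain an elementary system of width $M^{O(1)}$.

Apply Lemma \ref{second} until the width is less than $1000t$, which takes $O(\log M)$ steps. There is a $\Lambda=2^{O((\log M)^2)}$ with $\Lambda\ge16$, independent of $m$, such that the final system has size at most $n\Lambda$, degree at most $\Lambda$, and sets of cardinality at most $2^m\Lambda$. It has a point solution if the formula is satisfiable, and is $(2^m/\Lambda,n/\Lambda)$-inconsistent otherwise. Take $m=\lceil\log(\gamma\Lambda^4)\rceil$, which is at most $M$ when $M_0$ is large.

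Let $k\le n\Lambda$ be the number of tables. The unknowns are the entries $\mu_v(y)$. The equations state that $f_*\mu_u=\mu_v$ for each constraint, and that each $\mu_v$ has mass $1$. This gives (1), and the characteristic vectors of a point solution give (2).

For (3), take a solution over $R$, so that all masses equal $r$. Replace every $\mu_v$ with $\|\mu_v\|>2^m/\Lambda$ by a vector with one-point support. The result violates at least $n/\Lambda$ constraints, so at least $n/\Lambda^2$ tables have been replaced. The solution therefore has more than $n2^m/\Lambda^3\ge\gamma n\Lambda\ge\gamma k$ non-zero entries.
\end{proof}

\section{NP-hardness}
\label{Hardness}

We now strengthen \cite{Mih26} Theorem 4.2.

\begin{thm}[gap reduction of almost linear size]
\label{main}
Fix a prime number $p$. Given a 3-CNF formula with $n\ge2$ clauses and an integer $\gamma\ge2$, one can construct, in time polynomial in $n\gamma$, a rational number $\beta>0$ and a $p$-adic linear regression $\ell$ with integer data such that the following hold.
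\begin{itemize}
\item[(1)] We have $D\le N\le n\gamma\,2^{c(\log\log n\gamma)^2}$ for an absolute constant $c$, and each $\vec x_i$ has at most three non-zero entries.
\item[(2)] If the formula is satisfiable, then $\opt(\ell)\le\beta$. Otherwise $\opt(\ell)>\gamma\beta$.
\end{itemize}
\end{thm}

\begin{proof}
Take the equations of Theorem \ref{forcing}, and let $J$ index their unknowns. Introduce a new unknown for each partial sum in each equation. We obtain equations $\vec a_i\cdot\vec c=b_i$, with coefficients in $\{0,\pm1\}$ and at most three unknowns each, which are equivalent to the original ones over every abelian group. Let $E$ be the least integer with $p^E>\gamma k$, and put
\[
\ell(\vec c)=\sum_{j\in J}|p^Ec_j|+\sum_i|b_i-\vec a_i\cdot\vec c|,\qquad\beta=p^{-E}k.
\]
Then (1) and the first half of (2) are immediate. Suppose $\ell(\vec c)\le\gamma\beta$. Since $\gamma\beta<1$, every $b_i-\vec a_i\cdot\vec c$ lies in $p\Zp$. Moreover $\sum_{j\in J}|c_j|\le\gamma k$, so at most $\gamma k$ of these $c_j$ lie outside $p\Zp$. Apply Theorem \ref{forcing} (3) to $R=\Qp/p\Zp$ and the class $r$ of $1$. It follows that the formula is satisfiable.
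\end{proof}

The {\it satisfiability hypothesis} (cf.\ \cite{SH90} and \cite{MIT26}) is used here in the following form: for no $\eta>0$ is 3SAT with $n$ clauses solvable in time $2^{O(n^{1-\eta})}$. Below we suppress factors polynomial in the input length.

\begin{crl}
\label{consequences}
For each prime number $p$, the following hold for $p$-adic linear regression, even when each $\vec x_i$ has at most three non-zero entries.
\begin{itemize}
\item[(1)] A polynomial-time approximation within $N/2^{(c+1)(\log\log N)^2}$ for all large $N$ would solve 3SAT in time $\exp(O(2^{\sqrt{\log n}}))=2^{n^{o(1)}}$.
\item[(2)] For every $\delta\in(0,1)$, approximation within $N^{1-\delta}$ is NP-hard. Under the satisfiability hypothesis, it is impossible in time $2^{N^{\delta'}}$ for any $\delta'<\delta$.
\end{itemize}
\end{crl}

\begin{proof}
An approximation within $\gamma$ distinguishes the two cases of Theorem \ref{main}. For (1), choose $\gamma$ with $\log\log\gamma=\lceil\sqrt{\log n}\rceil$, and add zero samples if necessary so that $N\ge n\gamma$. Then $n\le2^{(\log\log N)^2}$, and hence $N/2^{(c+1)(\log\log N)^2}\le\gamma$. The total time is polynomial in $n\gamma$.

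For (2), choose a positive rational $\alpha$ with $\delta'<\alpha<\delta$, and put $\gamma=\lceil n^{1/\alpha-1}\rceil$. The reduction takes polynomial time, and $N\le n^{1/\alpha+o(1)}$. For large $n$, we have $N^{1-\delta}\le\gamma$ and $N^{\delta'}\le n^{1-\eta}$ with a fixed $\eta>0$.
\end{proof}

By Proposition \ref{algorithm}, the factor $N^{1-\delta}$ is attained in time $2^{O(N^\delta)}$. So the exponent in (2) is optimal for every $\delta$. The next statement strengthens \cite{Mih26} Theorems 4.4 and 4.6.

\begin{crl}
The assertions (1) and (2) of Corollary \ref{consequences}, with the dimension in place of $N$, hold for the $p$-adic smooth neural network and for the $2$-adic dynamic neural network with precision $1$.
\end{crl}

\begin{proof}
In the equations $\vec a_i\cdot\vec c=b_i$, replace each $-c_j$ by a new unknown $c'_j$ subject to $c_j+c'_j=0$. Take $\gamma k+1$ copies of each equation as samples, and one sample with residual $-c_j$ for each $j\in J$. All data lie in $\{0,1\}$, and the dimension has at most doubled. A satisfiable formula gives loss $k$, while loss at most $\gamma k$ forces all the equations modulo $p\Zp$. For the dynamic network, also take $\gamma k+1$ zero samples to force $b\in2\Z_2$, and use $R=\F_2$. The previous two proofs now apply, with unused parameters as padding.
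\end{proof}

The reduction of \cite{Mih26} uses only the residual forms $x$, $1-x$, and $1-x-y$. We finish by treating every choice of forms. Let $\Gamma$ be a finite set of rational affine forms $f=a_0+a_1x_1+\dots+a_rx_r$ with $r\ge1$ and $a_1\cdots a_r\ne0$. Let $\LR(\Gamma)$ be the problem of minimising a given sum of terms $|f(c_{j_1},\dots,c_{j_r})|$ with $f\in\Gamma$, where indices and terms may be repeated.

\begin{thm}[dichotomy]
\label{dichotomy}
For each prime number $p$, $\LR(\Gamma)$ is solvable in polynomial time in the following cases.
\begin{itemize}
\item[(a)] The forms $f(x,\dots,x)$ with $f\in\Gamma$ have a common zero.
\item[(b)] All the forms are unary.
\item[(c)] Every form is unary or a multiple of $x_1-x_2$, and the unary forms have at most two zeros in total.
\end{itemize}
In every other case it is NP-hard. If (a) fails and some form has at least three variables, then (1) and (2) of Corollary \ref{consequences} hold for $\LR(\Gamma)$ with the dimension in place of $N$.
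\end{thm}

\begin{proof}
For a non-empty finite set $Z\subset\Qp$, let $\pi(x)$ be the element of $Z$ nearest to $x$, with ties broken in a fixed order. If $|x-y|<|x-\pi(x)|$, then $\pi(x)=\pi(y)$. Otherwise the ultrametric inequality gives $|\pi(x)-\pi(y)|\le|x-y|$. So in (b) and (c) we may restrict all unknowns to the zeros of the unary forms. Case (b) then splits into independent unknowns, and (c) is either a minimum cut problem or part of (a). In (a), a constant vector has loss $0$.

Suppose that (a), (b), and (c) all fail. Some $f\in\Gamma$ is not unary, and
\[
\min_{\vec z}\bigl(|f(x,\vec z)|+|f(y,\vec z)|\bigr)=|a_1|\,|x-y|.
\]
Thus the term $|x-y|$ is available up to a fixed rational weight. Call a non-empty set {\it definable} if it is a coordinate projection of the solution set of finitely many equations $f(c_{j_1},\dots,c_{j_r})=0$ with $f\in\Gamma$. An affine form $g$ vanishing on it is a linear combination of the left-hand sides. We {\it impose} the set by including $W$ copies of these terms, with fresh auxiliary unknowns. This costs nothing on the set, and costs at least $W|g|/C$ in general, where $C$ depends only on $p$, $g$, and the definition.

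Suppose first that some $f$ has at least three variables. Keeping any variables beyond the third common to all four terms, the equations
\[
f(x,y,z)=f(x',y,z')=f(u,y',z)=f(u',y',z')=0
\]
define the relation $x-x'=u-u'$. Fix an unknown $o$. By repeated addition and clearing denominators, every homogeneous rational linear equation in differences $x-o$ is definable.

As (a) fails, we have $\sum_f\lambda_ff(x,\dots,x)=1$ for some rational $\lambda_f$. Give each $f$ its own unknowns. The equations $f=0$ are then simultaneously solvable, and $\sum_f\lambda_ff=1+g$ for a linear form $g$ whose coefficients sum to $0$. So $g$ is a form in differences from $o$, and adjoining $x-o=-g$ defines the relation $x-o=1$.

Hence each equation $\vec a_i\cdot\vec c=b_i$ in the proof of Theorem \ref{main}, written in the differences $c_j-o$, has a definition of bounded size. Impose them all with $W>C|a_1|\gamma k$, and add the terms $|a_1|\,|c_j-o|$ for $j\in J$. A satisfiable formula gives loss $|a_1|k$, while loss at most $|a_1|\gamma k$ forces all the equations modulo $p\Zp$. The dimension is at most a constant times the number of samples in Theorem \ref{main}, and we conclude as there.

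Suppose next that all forms are unary or binary. The zero set of a binary form is the graph of an affine bijection $T$. Let $Z$ be the set of $\alpha$ for which $\{\alpha\}$ is definable. It consists of rational numbers, and $T(Z)\subset Z$. If no $T$ is a non-trivial translation, then each $f(x,\dots,x)$ either is identically zero or has exactly one zero, which lies in $Z$. Then $\#Z\ge2$, because (a) fails. Two cases remain.

In the first case, some $T$ is a non-trivial translation or $\#Z\ge3$. Then a non-empty set of translates of a triple $(\alpha_1,\alpha_2,\alpha_3)$ of distinct rational numbers is definable. Given a multigraph, impose this set on three terminal vertices, and add the term $|c_u-c_v|$ for each edge. Correcting a deviation $\eta$ in the differences of the terminals changes each edge term by $O(\eta)$, so a polynomially large $W$ enforces these differences exactly.

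By translation and the retraction $\pi$, the minimum is that of placing all vertices in $\{\alpha_1,\alpha_2,\alpha_3\}$ with the terminals fixed. A.\ V.\ Karzanov proved in \cite{Kar04} that this location problem is strongly NP-hard for every fixed rational metric in which some triple has no median, that is, no point lying metrically between each pair. Our three-point ultrametric is such a metric, since all its triangle inequalities are strict.

In the second case, $Z=\{\alpha_1,\alpha_2\}$. As (c) fails, some $T$ is not the identity, and so it swaps $\alpha_1$ and $\alpha_2$. Its form is a multiple of $x+y-\alpha_1-\alpha_2$. Enforce two terminals with values $\alpha_1$ and $\alpha_2$ as above. After an affine change of the unknowns, the terms $|x|$, $|1-x|$, and $|1-x-y|$ are available up to fixed rational weights, which repetition equalises. Minimising sums of these terms is NP-hard by the reduction from maximum cut in \cite{Mih26} Lemma 4.3.
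\end{proof}

\end{document}
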